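# Monge's distance cost under the MMD penalty: generic uniqueness and nonconvergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito and Nakano replace the distribution constraint in Monge's problem by a maximum mean discrepancy penalty, and prove convergence for the quadratic cost. We ask which optimal map their method selects for Monge's own cost $|x-y|$. For the Gaussian kernel in dimension $d\ge2$, the answer is generically none. Fix one marginal and a sequence of penalty weights tending to infinity. For a Baire generic smooth choice of the other marginal, each penalized problem has exactly one minimizer. The values converge to the optimal cost, but no subsequence of the minimizers converges in measure. Every limit plan spreads the mass that it moves diffusely along transport rays.

## 1 INTRODUCTION

This paper concerns the Monge problem with its original cost: given absolutely continuous probability measures $\mu,\nu$ on $\mathbb R^d$ with finite first moments, minimize
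$$M(T):=\int_{\mathbb R^d}|x-T(x)|\,d\mu(x)$$
among Borel maps with $\mu\circ T^{-1}=\nu$. The minimum is the Wasserstein distance $W_1(\mu,\nu)$. We study the unconstrained minimization of
$$M_\lambda(T):=M(T)+\lambda\gamma^2(\mu\circ T^{-1},\nu),\qquad M_\lambda^*:=\inf_TM_\lambda(T),$$
where $\gamma$ is the maximum mean discrepancy (MMD) of a Gaussian kernel.

The problem dates from 1781, but optimal maps were constructed only much later (Evans and Gangbo, 1999; Trudinger and Wang, 2001; Caffarelli et al., 2002; Ambrosio and Pratelli, 2003). They are usually far from unique. Optimality determines the segments along which mass travels, called transport rays, and leaves much freedom inside each ray.

Every approximation scheme therefore raises a selection question. Strictly convex approximations of the cost select the map that is monotone on rays (Ambrosio and Pratelli, 2003), although this selection is unstable under changes of the target (Gwozdz, 2026). Concave approximations select an excursion coupling (Kanoria, 2026). Entropic regularization selects a diffuse plan (Di Marino and Louet, 2018; Aryan and Ghosal, 2025; Nutz and Zhong, 2026). All these schemes add a term that distinguishes between couplings with the same marginals.

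Without such a term, uniqueness is known in dimension $d\ge2$ for discrete targets (Cuesta-Albertos and Tuero-Díaz, 1993) and for targets on submanifolds of codimension at least two (Milne et al., 2022). It also holds generically when the cost itself is perturbed (Levin, 2008).

MMD penalties on transport plans were studied by Manupriya et al. (2024), who obtained duality and the convergence of values to $W_1$. Saito and Nakano (2024) proposed the penalty as a way of computing maps. They state the method for general costs, implement it with the Gaussian kernel, and prove convergence for the quadratic cost.

We ask what this method selects for the distance cost. The penalty sees only the law of $T$, so one might expect the nonuniqueness to persist, and suitably chosen minimizers to converge to an optimal map. This is what happens for radial data. We show that both expectations are generically false. For a generic smooth source, or a generic smooth target, the penalized minimizers are unique (Theorem 2.5) and have no convergent subsequence (Theorem 2.6).

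The main work is the uniqueness theorem. A tiny, rapid oscillation of the dual potential breaks the ties between different destinations of a point. Doing so may move a large amount of mass, which changes the potential in turn. We show that this feedback can be cancelled, to much higher precision than the size of the oscillation, by a small smooth change of one marginal far away.

Section 2 reviews the Gaussian embedding, describes the penalized problem, and proves the two theorems. Section 3 gives examples, some of which show that the hypotheses are needed.

## 2 PENALTY METHOD

### 2.1 Hilbert space embedding with the Gaussian kernel

Let $K(x,y)=e^{-|x-y|^2/2}$. Other bandwidths reduce to this one by a dilation, which rescales $\lambda$. Put $w(y)=e^{-y\cdot y/2}$. The reproducing kernel Hilbert space of $K$ is
$$\mathcal H=\Big\{u=w\sum_\alpha c_\alpha y^\alpha:\ c_\alpha\in\mathbb R,\ \|u\|^2:=\sum_\alpha\alpha!\,c_\alpha^2<\infty\Big\}$$
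(Steinwart et al., 2006). For a finite signed measure $\sigma$, put $K\sigma=\int K(\cdot,y)\,\sigma(dy)$, so that $\langle K\sigma,u\rangle=\int u\,d\sigma$. Then $\gamma(\rho,\nu)=\|K(\rho-\nu)\|$ is a weakly continuous metric on probability measures (Sriperumbudur et al., 2010). We identify densities with measures.

For an entire function $F$, let $[F]_r$ be the maximum of $|F|$ on the polydisc $\Delta_r=\{z\in\mathbb C^d:\max_i|z_i|\le r\}$. Every $u\in\mathcal H$ is entire, with $[u]_r\le C_r\|u\|$. On $\mathbb R^d$ we have $|u|\le\|u\|$ and $|\nabla u|\le\|u\|$, and $\nabla u$ vanishes at infinity.

Let $\mathcal P_D$ denote the real polynomials of degree at most $D$. Constants $C$ may change from line to line, and never depend on the degrees $D,m$. Define $S_DF$ as $w$ times the Taylor polynomial of $F/w$ of degree $D$ at the origin. On $\mathcal H$, this is the orthogonal projection onto $w\mathcal P_D$. We have
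$$\|(I-S_D)K(\cdot,y)\|^2=e^{-|y|^2}\sum_{j>D}\frac{|y|^{2j}}{j!},\qquad 1-S_D1(y)=w(y)\sum_{j>D/2}\frac{|y|^{2j}}{2^jj!}.$$
Hence, for $y$ in a fixed compact subset of $\mathbb R^d$,
$$\|(I-S_D)K(\cdot,y)\|+|1-S_D1(y)|\le C^DD^{-D/2}.\tag{1}$$

Elements of $\mathcal H$ can oscillate rapidly on a bounded set at a controlled cost in norm. The following lemma is a version of this superoscillation phenomenon (Berry, 1994).

**Lemma 2.1.** Fix $R\ge1$. There are linear maps $E_m$, from the entire functions that are real on $\mathbb R^d$ to $w\mathcal P_m$, such that
$$[F-E_mF]_R\le C2^{-m}[F]_{4R},\tag{2}$$
$$|\langle E_mF,u\rangle|\le C\,m!\,[F]_{4R}[u]_1\qquad(u\in\mathcal H),\tag{3}$$
$$\langle E_mF,S_D1\rangle=0\qquad(D\ge m).\tag{4}$$

*Proof.* Put $\tilde F(y)=\int_0^{y_1}F(s,y_2,\dots,y_d)\,ds$ and $E_mF=\partial_1S_{m-1}\tilde F$. The homogeneous part of degree $j$ of $\tilde F/w$ is bounded on $\Delta_{2R}$ by $C2^{-j}[F]_{4R}$. Thus $[\tilde F-S_{m-1}\tilde F]_{2R}\le C2^{-m}[F]_{4R}$, and Cauchy's estimate gives (2).

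Only coefficients with $|\alpha|\le m$ enter $\langle E_mF,u\rangle$. By Parseval's identity on the unit torus, its modulus is at most $m!\,[E_mF/w]_1[u/w]_1$. Together with (2), this gives (3).

For $|\alpha|\le D$, the number $\langle wy^\alpha,S_D1\rangle$ is $\alpha!/(2^{|\alpha|/2}(\alpha/2)!)$ if all $\alpha_i$ are even, and zero otherwise. These are the moments of the standard normal law. So $\langle u,S_D1\rangle=\int u\,dy/\int w\,dy$ for $u\in w\mathcal P_D$. Since $E_mF$ is a derivative, (4) follows. ∎

From now on, $\Omega\subset\mathbb R^d$ is an open set containing the image of $[0,\infty)^d$ under an invertible affine map. Examples are $\mathbb R^d$ and half-spaces. Removing a compact set from $\Omega$ preserves this property.

**Lemma 2.2.** Given $R\ge1$ and $\epsilon>0$, there is a nonnegative $\beta\in C_c^\infty(\Omega)$ such that, with $|P|_\beta^2:=\int P^2\beta\,dy$,
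$$[P]_{4R}\le Ce^{\epsilon D}|P|_\beta,\qquad\|\beta P\|_{C^l}\le C_le^{\epsilon D}|P|_\beta$$
for all $D$, all $P\in\mathcal P_D$ and all $l\ge0$.

*Proof.* Use affine coordinates in which $\Omega\supset[-1,\infty)^d$. In these coordinates the original $\Delta_{4R}$ lies in a polydisc of some radius $R'\ge2$. Take $\beta=1$ on $[0,L]^d$, with support in $[-1,L+1]^d$.

The orthonormal Legendre polynomial of degree $k$ on $[0,L]$ is bounded there by $\sqrt{(2k+1)/L}$. By Bernstein's lemma, it is bounded by $e^{\epsilon k/2}\sqrt{(2k+1)/L}$ inside the ellipse with foci $0,L$ whose semiaxes sum to $Le^{\epsilon/2}/2$. Fix $L$ so large that this ellipse contains the complex $R'$-neighborhood of $[0,L]$.

Expand $P$ in products of these polynomials, of total degree at most $D$. The Cauchy–Schwarz inequality gives $|P|\le Ce^{\epsilon D}|P|_\beta$ on the product of the neighborhoods. Both claims follow, the second by Cauchy's estimates. ∎

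### 2.2 The penalized problem

A *plan* is a probability measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ with first marginal $\mu$. If $\rho$ is its second marginal, put
$$J(\pi)=\int|x-y|\,d\pi+\lambda\gamma^2(\rho,\nu).$$
Writing $\pi_T$ for the law of $(x,T(x))$ under $\mu$, we have $M_\lambda(T)=J(\pi_T)$. For $f\in\mathcal H$, define
$$\phi_f(x)=\min_y\{|x-y|+f(y)\},\qquad G_f(x,y)=|x-y|+f(y)-\phi_f(x).$$
Let $\Gamma_f=\{G_f=0\}$. Its section $\Gamma_f(x)$ is the nonempty compact set of best destinations of $x$.

**Lemma 2.3.**

(a) $J$ has minimizers, and all of them give the same function $f=f_{\mu,\nu,\lambda}:=2\lambda K(\rho-\nu)$. They are concentrated on $\Gamma_f$, and every plan $\pi'$ satisfies
$$J(\pi')-\min J\ge\int G_f\,d\pi'.\tag{5}$$

(b) If $f'\in\mathcal H$, and $\pi'$ is a plan concentrated on $\Gamma_{f'}$ with second marginal $\rho'$, then
$$\|f_{\mu,\nu,\lambda}-f'\|\le\|2\lambda K(\rho'-\nu)-f'\|.\tag{6}$$

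(c) $f_{\mu,\nu,\lambda}$ depends continuously on $\lambda$ and on $\mu,\nu\in L^1$.

*Proof.* (a) $J$ is lower semicontinuous and has tight sublevel sets, so a minimizer $\pi$ exists. Strict convexity of the squared norm makes $K\rho$ unique. Expanding the square gives
$$J(\pi')-J(\pi)=\int G_f\,d(\pi'-\pi)+\lambda\gamma^2(\rho',\rho).$$
Replace $\pi'$ by $\pi+s(\pi'-\pi)$ and let $s\downarrow0$. This shows that $\pi$ minimizes $\int G_f\,d\pi$. The minimum is zero by measurable selection, which proves (a).

(b) Adding the inequalities $\int G_f\,d(\pi-\pi')\le0$ and $\int G_{f'}\,d(\pi'-\pi)\le0$ gives $\langle f-f',K(\rho-\rho')\rangle\le0$. Now substitute
$$2\lambda K(\rho-\rho')=(f-f')-\big(2\lambda K(\rho'-\nu)-f'\big)$$
and use the Cauchy–Schwarz inequality.

(c) Write $\pi=\mu(dx)\pi_x(dy)$ with $\pi_x(\Gamma_f(x))=1$ for every $x$. Apply (b) to nearby data $(\mu',\nu',\lambda')$, the function $f$, and the plan $\mu'(dx)\pi_x(dy)$. ∎

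Let $f\in\mathcal H$ and $\|f'-f\|\le1/2$. If $y\in\Gamma_{f'}(x)$ and $y\ne x$, then $|x-y|\le2\|f'\|$ and $|\nabla f'(y)|=1$. The latter forces $|\nabla f(y)|\ge1/2$, which confines $y$ to a bounded set. Hence there is $R=R(f)\ge1$ such that, with $B=\{|x|\le R/2\}$, all these $f'$ satisfy
$$\Gamma_{f'}(x)\subset B\quad(x\in B),\qquad\Gamma_{f'}(x)=\{x\}\quad(x\notin B).\tag{7}$$

We measure the ties of $f$ by
$$\Theta(f):=\int_{\mathbb R^d}\operatorname{diam}\Gamma_f(x)\,dx.$$
The integrand is upper semicontinuous in $(f,x)$. By (7) and Fatou's lemma, $\Theta$ is upper semicontinuous on $\mathcal H$.

Call $\lambda$ *tie-free* for $(\mu,\nu)$ if $\Theta(f_{\mu,\nu,\lambda})=0$. In that case $\Gamma_f(x)=\{T_\lambda(x)\}$ for Lebesgue almost every $x$. By Lemma 2.3(a), $T_\lambda$ is the $\mu$-a.e. unique minimizer of $M_\lambda$, and $\pi_{T_\lambda}$ is the unique minimizer of $J$. Since $G_f(x,\cdot)$ is continuous and coercive, (5) also shows that every minimizing sequence of $M_\lambda$ converges to $T_\lambda$ in $\mu$-measure.

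The next lemma shows that a rapid oscillation breaks ties, even in the presence of an exponentially larger error.

**Lemma 2.4.** Let $d\ge2$, $f\in\mathcal H$, $R=R(f)$ and $\delta>0$. There are a unit vector $v$ and $b>0$ with the following property. For any fixed $\theta>0$, put
$$h_D(y)=e^{v\cdot y}\cos(\theta D\,v\cdot y),\qquad t_D=D^{-D/4}.$$
If $u_D\in\mathcal H$ satisfy $\|t_Du_D\|\le1/2$ and $[u_D-h_D]_R=o(e^{b\theta D})$, then
$$\limsup_{D\to\infty}\Theta(f+t_Du_D)\le\delta.$$

*Proof.* We use two facts from subanalytic geometry.

- *Analytic cell decomposition* (van den Dries and Miller, 1996). Let $Z\subset\mathbb R^d\times\mathbb R^d$ be bounded and subanalytic. Its first projection is a finite disjoint union of connected analytic submanifolds $U$. Over each $U$, the set $Z$ is a finite disjoint union of cells. Each cell is either the graph of an analytic map on $U$ or has infinite fibers over all of $U$.
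- *Łojasiewicz's inequality* (Bierstone and Milman, 1988, Theorem 6.4). If $F_1,F_2\ge0$ are continuous subanalytic functions on a compact set, and $F_2$ vanishes wherever $F_1$ does, then $F_2\le CF_1^\kappa$ for some $\kappa>0$.

**Step (i).** We describe $\Gamma_f$. The function $\phi_f$ is 1-Lipschitz. At a point $x$ where it is differentiable, every $y\in\Gamma_f(x)\setminus\{x\}$ satisfies $\nabla\phi_f(x)=(x-y)/|x-y|$. So $\Gamma_f(x)$ lies on a half-line $\{x-se:s\ge0\}$ with $|e|=1$. The function $s\mapsto s+f(x-se)$ is analytic and nonconstant, so $\Gamma_f(x)$ is finite.

By (7), $G_f$ is subanalytic on $B\times B$. Apply cell decomposition to its zero set. Up to a null set, $B$ is a finite disjoint union of connected open sets $U$ on which
$$\Gamma_f(x)=\{y_1(x),\dots,y_k(x)\},$$
where the $y_j$ are analytic and pairwise distinct at every point. For $i\ne j$, the maps $y_i,y_j$ are not both constant, because $x,y_i(x),y_j(x)$ are collinear for almost every $x$ and $d\ge2$.

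Put $\zeta_j=v\cdot y_j$. Choose $v$ outside finitely many proper subspaces so that, for every $U$ and $i\ne j$, the functions $\zeta_i,\zeta_j$ are neither identical nor both constant. By analyticity, almost every $x_0\in B$ lies in some $U$ and satisfies
$$\zeta_i(x_0)\ne\zeta_j(x_0),\qquad(\nabla\zeta_i(x_0),\nabla\zeta_j(x_0))\ne(0,0)\qquad(i\ne j).\tag{8}$$

**Step (ii).** Fix such an $x_0$ and a pair $i\ne j$, and put $q_D=u_D\circ y_i-u_D\circ y_j$. We find a ball $V$ around $x_0$ and $b_0>0$, independent of $\theta$ and $u_D$, such that for $b\le b_0$,
$$\big|\{x\in V:|q_D(x)|\le\eta_D\}\big|\to0\quad\text{whenever}\quad D^{-1}\log\eta_D\to-\infty.\tag{9}$$

For small $r$, the maps $y_i,y_j$ extend holomorphically to the complex ball of radius $3r$ about $x_0$, with values in $\Delta_R$. By (8), there are a real unit vector $e$, a number $\tau\in(0,r)$ and $b_0>0$ such that
$$\operatorname{Re}\zeta_i(z)\ne\operatorname{Re}\zeta_j(z),\qquad\max\{|\operatorname{Im}\zeta_i(z)|,|\operatorname{Im}\zeta_j(z)|\}>b_0$$
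at $z=x_0+\mathrm i\tau e$. The same holds at $z=x+\mathrm i\tau e$ for all $x$ in a real ball $V$ about $x_0$ of radius less than $r/2$.

Fix $x\in V$ and the corresponding $z$. For nonreal $\zeta$,
$$|e^\zeta\cos(\theta D\zeta)|\sim\tfrac12e^{\operatorname{Re}\zeta+\theta D|\operatorname{Im}\zeta|},$$
while for real $\zeta$ the left side is bounded. So either one of $h_D(y_i(z))$ and $h_D(y_j(z))$ dominates the other, or their moduli are asymptotic to different multiples of the same exponential. In both cases their difference has modulus at least $e^{b_0\theta D}$ for large $D$. Therefore $|q_D(z)|\ge1$ for large $D$.

The subharmonic function $s\mapsto\log|q_D(x+se)|$ is at most $CD$ on the half-disc $\{|s|\le2r,\ \operatorname{Im}s\ge0\}$. The harmonic measure of this half-disc at $\mathrm i\tau$ dominates $c\,ds$ on $[-r,r]$, for some $c>0$. Thus, for large $D$,
$$0\le CD+c\,\big|\{s\in[-r,r]:|q_D(x+se)|\le\eta_D\}\big|\,\log\eta_D.$$
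The length on the right must tend to zero. This applies to every chord of $V$ parallel to $e$, so Fubini's theorem and dominated convergence give (9).

Now take a compact set $A$ of points satisfying (8), with $R\,|B\setminus A|\le\delta$. Cover it by finitely many balls on which (9) holds for all pairs. Let $b>0$ be smaller than all the corresponding $b_0$.

**Step (iii).** Put $f_D=f+t_Du_D$. On $B$ we have $|u_D|+|\nabla u_D|\le e^{CD}$. Let $x\in A$ and $y\in\Gamma_{f_D}(x)$. Then $y\in B$, and for every $j$,
$$G_f(x,y)+t_Du_D(y)\le t_Du_D(y_j(x)).\tag{10}$$
In particular $G_f(x,y)\le2t_De^{CD}$. Apply Łojasiewicz's inequality to $G_f(x,y)$ and $\operatorname{dist}(y,\Gamma_f(x))$, for $y\in B$ and $x$ in finitely many closed cubes that cover $A$ and lie in the sets $U$. It gives an index $i$ with
$$|y-y_i(x)|\le r_D:=C(t_De^{CD})^\kappa.$$
Since $G_f\ge0$, (10) now yields $u_D(y_i(x))\le u_D(y_j(x))+\eta_D$ for every $j$, where $\eta_D=e^{CD}r_D$. Note that $D^{-1}\log\eta_D\to-\infty$.

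If $\operatorname{diam}\Gamma_{f_D}(x)>2r_D$, then two different indices $i,j$ arise in this way, and so $|u_D(y_i(x))-u_D(y_j(x))|\le\eta_D$. By (9), the measure of such $x\in A$ tends to zero. The set $B\setminus A$ contributes at most $\delta$ to $\Theta(f_D)$, and the lemma follows. ∎

### 2.3 Theoretical results

Let $\mathcal D(\Omega)$ be the set of positive $C^\infty$ probability densities on $\Omega$ with finite first moment, extended by zero. Convergence in $\mathcal D(\Omega)$ means convergence in $L^1((1+|y|)dy)$ together with locally uniform convergence of all derivatives on $\Omega$. This is a $G_\delta$ subset of a Fréchet space, hence a Baire space.

**Theorem 2.5.** Let $d\ge2$ and let $\Lambda\subset(0,\infty)$ be countable. Fix either one of $\mu,\nu$, absolutely continuous with finite first moment, and let the other vary in $\mathcal D(\Omega)$. On a dense $G_\delta$ subset of $\mathcal D(\Omega)$, we have $\mu\ne\nu$ and every $\lambda\in\Lambda$ is tie-free. In particular, $M_\lambda$ has exactly one minimizer for every $\lambda\in\Lambda$.

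*Proof.* The condition $\mu\ne\nu$ is open and dense. By Lemma 2.3(c) and upper semicontinuity, the condition $\Theta(f_{\mu,\nu,\lambda})<2\delta$ is open. By Baire's theorem, it suffices to show that it is dense for each $\lambda,\delta>0$.

Fix the data. Let $f=f_{\mu,\nu,\lambda}$, and let $\pi$ be a minimizer of $J$, with second marginal $\rho$.

**Step (i).** We choose the parameters. Take $R,B$ from (7), and $v,b$ from Lemma 2.4. Choose $\theta>0$ so small that $[h_D]_{4R}\le Ce^{D/100}$. Then choose $\epsilon>0$ with $3\epsilon<\min\{b\theta,1/100\}$. Take $\beta$ from Lemma 2.2, applied to $\Omega\setminus B$. These objects stay fixed as $D\to\infty$. Put
$$m=\lfloor D/10\rfloor,\qquad t=D^{-D/4},\qquad\mathcal B=\{P\in\mathcal P_D:|P|_\beta\le e^{2\epsilon D}\}.$$

For $P\in\mathcal B$ we have $[wP]_{4R}\le Ce^{3\epsilon D}$. Define $u^P=E_m(h_D+wP)$. By (2) and (3), for large $D$ and all $P\in\mathcal B$,
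$$[u^P-h_D-wP]_R\le C2^{-m}e^{D/100}\le1,\qquad\|tu^P\|^2\le C^Dt^2m!\to0.\tag{11}$$

**Step (ii).** We choose $P$ so that the perturbation $tu^P$ barely changes the weighted moments of $\rho$. Let $\mathcal A$ be the set of plans concentrated on $(B\times B)\cup\{x=y\}$. It is convex, weakly compact, and contains $\pi$. On $\mathcal B\times\mathcal A$ consider
$$L(P,\pi')=\int\big(|x-y|+f(y)+tu^P(y)\big)\,d(\pi'-\pi).$$
This function is continuous and affine in each variable. By the minimax theorem (Sion, 1958), it has a saddle point $(P_D,\pi_D)$:
$$L(P,\pi_D)\le L(P_D,\pi_D)\le L(P_D,\pi')\qquad(P\in\mathcal B,\ \pi'\in\mathcal A).$$

Put $u=u^{P_D}$ and $f'=f+tu$. By (7) and (11), a measurable selection of $\Gamma_{f'}$ defines a plan in $\mathcal A$. The second inequality therefore shows that $\pi_D$ is concentrated on $\Gamma_{f'}$.

Let $\rho_D$ be the second marginal of $\pi_D$, and put $\sigma=\rho_D-\rho$. This measure is supported in $B$, has mass zero, and has total variation at most 2.

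Taking $\pi'=\pi$ gives $L(P,\pi_D)\le0$. Since $\int G_f\,d(\pi_D-\pi)\ge0$, we get $\int u^P\,d\sigma\le0$ for all $P\in\mathcal B$. The functions $h_D$ are uniformly bounded on the real ball $B$, so (11) gives $\int wP\,d\sigma\le C$ for $P\in\mathcal B$. By symmetry and scaling,
$$\Big|\int wP\,d\sigma\Big|\le Ce^{-2\epsilon D}|P|_\beta\qquad(P\in\mathcal P_D).\tag{12}$$

**Step (iii).** We cancel the residual
$$\psi:=K(\rho_D-\nu)-\frac{f'}{2\lambda}=K\sigma-\frac{t}{2\lambda}u$$
by a small smooth density. By (3), (12) and Lemma 2.2, every $P\in\mathcal P_D$ satisfies
$$|\langle\psi,wP\rangle|\le\big(Ce^{-2\epsilon D}+C^Dt\,m!\big)|P|_\beta\le Ce^{-2\epsilon D}|P|_\beta,$$
because $t\,m!\le D^{-3D/20}$. Hence there is $Q\in\mathcal P_D$ with $|Q|_\beta\le Ce^{-2\epsilon D}$ and
$$\int PQ\beta\,dy=\langle\psi,wP\rangle\qquad(P\in\mathcal P_D).$$

Put $g^0=\beta Q/w$. Then $S_DKg^0=S_D\psi$, and Lemma 2.2 gives $\|g^0\|_{C^l}\le C_le^{-\epsilon D}$. Since $S_Du=u$, (1) implies
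$$\|Kg^0-\psi\|=\|(I-S_D)K(g^0-\sigma)\|\le C^DD^{-D/2}.$$

The mass of $g^0$ is equally small. Indeed, (4) gives
$$\int S_D1\,d(g^0-\sigma)=-\frac t{2\lambda}\langle u,S_D1\rangle=0,$$
and so, by (1),
$$\Big|\int g^0\,dy\Big|=\Big|\int(1-S_D1)\,d(g^0-\sigma)\Big|\le C^DD^{-D/2}.$$
Subtracting a multiple of $\beta$ from $g^0$, we obtain $g_D$, supported in $\operatorname{supp}\beta$, with
$$\int g_D\,dy=0,\qquad\|g_D\|_{C^l}\le C_le^{-\epsilon D},\qquad\|Kg_D-\psi\|\le C^DD^{-D/2}=o(t).\tag{13}$$

**Step (iv).** If the target varies, use the data $(\mu,\nu+g_D)$ and the plan $\pi_D$. If the source varies, use the data $(\mu-g_D,\nu)$ and the plan $\pi_D-g_D(x)\,dx\,\delta_x(dy)$. The latter is nonnegative for large $D$, because $g_D$ is supported outside $B$, where $\pi_D$ is diagonal.

In both cases, the perturbed marginal belongs to $\mathcal D(\Omega)$ for large $D$ and converges there to the original one. The plan is concentrated on $\Gamma_{f'}$, and its second marginal minus the target equals $\rho_D-\nu-g_D$.

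Let $f_D$ be the function that Lemma 2.3(a) assigns to the perturbed data. By (6) and (13),
$$\|f_D-f'\|\le2\lambda\|\psi-Kg_D\|=o(t).$$
Thus $u_D:=(f_D-f)/t$ satisfies $\|u_D-u\|\to0$. By (11), we have $\|tu_D\|\to0$ and
$$[u_D-h_D]_R\le Ce^{3\epsilon D}=o(e^{b\theta D}).$$
Lemma 2.4 gives $\Theta(f_D)<2\delta$ for large $D$, which proves density. ∎

We may include all positive rationals in $\Lambda$. By Lemma 2.3(c), the tie-free weights of a generic pair then form a dense $G_\delta$ subset of $(0,\infty)$.

Next take any sequence $\lambda_n\to\infty$. Theorem 2.5 says that the hypotheses of the following theorem hold generically.

**Theorem 2.6.** Let $d\ge2$ and $\mu\ne\nu$, and suppose that every $\lambda_n$ is tie-free. There are positive numbers $\varepsilon_n\to0$ such that any Borel maps $T_n$ with $M_{\lambda_n}(T_n)\le M^*_{\lambda_n}+\varepsilon_n$ have the following properties.

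(a) $\sqrt{\lambda_n}\,\gamma(\mu\circ T_n^{-1},\nu)\to0$ and $M_{\lambda_n}(T_n)\to W_1(\mu,\nu)$.

(b) The plans $\pi_{T_n}$ are tight, and each weak cluster point $\pi$ is an optimal coupling of $\mu$ and $\nu$. Moreover, $\pi(N)=0$ for every Borel set $N\subset\{x\ne y\}$ whose sections $\{y:(x,y)\in N\}$ all have zero one-dimensional Hausdorff measure.

(c) No subsequence of $\{T_n\}$ converges in $\mu$-measure. For $\mu$-almost every $x$, the sequence $T_n(x)$ either tends to $x$ or has no limit. If $\mu\perp\nu$, it has no limit for $\mu$-almost every $x$.

*Proof.* Minimizing sequences of $M_{\lambda_n}$ converge in measure to $T_{\lambda_n}$. So we can choose $\varepsilon_n\le1/n$ such that every admissible $T_n$ satisfies
$$\int\min\{1,|T_n-T_{\lambda_n}|\}\,d\mu\le2^{-n}.$$
Then $\pi_{T_n}$ and $\pi_{T_{\lambda_n}}$ have the same cluster points.

**Step (i).** Testing $J$ with an optimal coupling gives $M_{\lambda_n}(T_n)\le W_1(\mu,\nu)+\varepsilon_n$. Hence the plans are tight, and each cluster point has second marginal $\nu$. Lower semicontinuity shows that each cluster point is optimal and that $\liminf M(T_n)\ge W_1(\mu,\nu)$. This proves (a) and the first part of (b).

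**Step (ii).** Put $H_r(x,y)=(y+r(x-y),y)$ for $r>0$. Let $\lambda$ be tie-free, and write $T=T_\lambda$ and $f=f_{\mu,\nu,\lambda}$. We show that
$$\int F(H_r(x,T(x)))\,dx\le r^{-d}\int F(x,T(x))\,dx\tag{14}$$
for $0<r<1$ and nonnegative $F\in C_c(\mathbb R^{2d})$. We use the approximation by finitely many cones familiar from Santambrogio (2009) and Caravenna (2011).

Let $a_1,a_2,\dots$ be distinct points, dense in $\mathbb R^d$. For $i\le k$, let $A_i$ be the set of $x$ for which $a_i$ minimizes $|x-a|+f(a)$ over $a\in\{a_1,\dots,a_k\}$. Since $d\ge2$, the level sets of $|x-a_i|-|x-a_j|$ are null, so the $A_i$ overlap in null sets. Put $T^k=a_i$ on $A_i$.

By the triangle inequality, $A_i$ is star-shaped about $a_i$. A change of variables on each $A_i$ gives (14) for $T^k$. Also $T^k(x)\to T(x)$ wherever $\Gamma_f(x)$ is a single point. Dominated convergence proves (14).

**Step (iii).** Let $\Pi_n$ be the image of Lebesgue measure under $x\mapsto(x,T_{\lambda_n}(x))$. Given a cluster point $\pi$, pass to a subsequence along which $\pi_{T_{\lambda_n}}\to\pi$ weakly and $\Pi_n\to\Pi$ vaguely. The first marginal of $\Pi$ is at most Lebesgue measure. Approximating the density $p$ of $\mu$ in $L^1$ by continuous functions shows that $\pi=p(x)\Pi$.

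By (14), $\Pi\circ H_r^{-1}\le r^{-d}\Pi$ for $0<r<1$. Apply this to $H_r(N')$, where $N'$ is a Borel set, and average over $s=1/r\in(1,2)$. We obtain
$$\Pi(N')\le2^d\int\!\!\int_1^2\mathbf 1_{N'}(H_s(x,y))\,ds\,d\Pi(x,y).\tag{15}$$

**Step (iv).** We complete the proof of (b). By Kantorovich–Rubinstein duality, there is a 1-Lipschitz $\varphi$ with $\varphi(x)-\varphi(y)=|x-y|$ for $\pi$-almost every $(x,y)$. Both marginals are absolutely continuous. After removing a $\pi$-null set from $N$, we may therefore assume that this equality holds on $N$, with $\varphi$ differentiable at both points. Then
$$\nabla\varphi(x)=\nabla\varphi(y)=\frac{x-y}{|x-y|}\qquad\text{on }N.$$

At points of differentiability put $\Phi_s(y)=y+s\nabla\varphi(y)$, and let $\ell(y)=\sup\{s\ge0:\varphi(\Phi_s(y))=\varphi(y)+s\}$. For $s>0$ define
$$X_s=\{x:(x,\Phi_{-s}(x))\in N\},\qquad Y_s=\{y:(\Phi_s(y),y)\in N\}.$$
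Then $\Phi_s(Y_s)=X_s$. By the assumption on $N$ and Fubini's theorem, $|X_s|=0$ for almost every $s$.

Suppose $\ell(y),\ell(y')\ge l>s$, and put $x=\Phi_l(y)$ and $x'=\Phi_l(y')$. The Lipschitz bound gives $|x-y'|+|x'-y|\ge2l$. Hence
$$|x-y'|^2+|x'-y|^2\ge2l^2=|x-y|^2+|x'-y'|^2,$$
that is, $(x-x')\cdot(y-y')\ge0$. It follows that
$$|\Phi_s(y)-\Phi_s(y')|\ge(1-s/l)|y-y'|.$$
So $Y_s\cap\{\ell\ge l\}$ is a Lipschitz image of a subset of $X_s$. Consequently $Y_s\cap\{\ell>s\}$ is null for almost every $s$.

If $y\in Y_s$, then $s\le\ell(y)$, with equality for at most one $s$. By Fubini's theorem, the Borel set $Y$ of those $y$ for which $\{s:y\in Y_s\}$ is null has full Lebesgue measure. For $N'=N\cap(\mathbb R^d\times Y)$, the inner integral in (15) vanishes identically. Since $\nu(Y)=1$ and $\pi\ll\Pi$, we conclude that $\pi(N)=\pi(N')=0$.

**Step (v).** Suppose that a subsequence of $\{T_n\}$ converges pointwise to $S$ on a Borel set $A$. Any cluster point $\pi$ of the corresponding plans dominates the image of $\mu|_A$ under $x\mapsto(x,S(x))$. Apply (b) to the off-diagonal part of the graph of $S$. It gives $S(x)=x$ for $\mu$-almost every $x\in A$, and therefore $\mu|_A\le\nu$.

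This proves the two pointwise assertions in (c). A subsequence converging in measure would have a further subsequence for which $\mu(A)=1$. That would force $\mu=\nu$, which is excluded. ∎

## 3 EXAMPLES

### 3.1 From a nearly normal distribution to any density

Let $d\ge2$, let $\mu_0$ be a nondegenerate normal density, and let $\nu$ be any density with finite first moment, possibly of compact support. Consider the sources
$$\mu=(1+g)\mu_0,\qquad\sup|g|<1,\qquad\int g\,d\mu_0=0,$$
with $g$ in the Schwartz space. They form a Baire space that embeds continuously in $L^1$. The perturbations in (13) have a common compact support, so $g_D/\mu_0\to0$ in the Schwartz topology. The proof of Theorem 2.5 therefore applies unchanged.

Thus, for any prescribed $\lambda_n\to\infty$, an arbitrarily small smooth relative perturbation of a normal source makes the minimizers unique and nonconvergent.

### 3.2 Separated source and target

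Let $d\ge2$, let $\mu$ have compact support, and let $\Omega$ be a half-space disjoint from that support. Then $\mu\perp\nu$ for every $\nu\in\mathcal D(\Omega)$. For generic $\nu$, the destination $T_{\lambda_n}(x)$ has no limit for $\mu$-almost every $x$, although the generated laws and the costs converge to the correct limits.

### 3.3 Radial data and dimension one

Let $\mu$ and $\nu$ be rotation invariant. The optimal second marginal $\rho_\lambda$ is unique, so it is also rotation invariant. Let $\tau_\lambda$ be the monotone map from the law of $|x|$ under $\mu$ to the law of $|y|$ under $\rho_\lambda$. The map $x\mapsto\tau_\lambda(|x|)\,x/|x|$ sends $\mu$ to $\rho_\lambda$ at minimal cost, because $|x-y|\ge\big||x|-|y|\big|$. Hence it minimizes $M_\lambda$.

As $\lambda\to\infty$, the measures $\rho_\lambda$ converge weakly to $\nu$. Their radial quantile functions converge almost everywhere, so these minimizers converge $\mu$-almost everywhere to an optimal map. Genericity therefore cannot be omitted. Indeed, if $d\ge2$ and $\mu\ne\nu$, Theorem 2.6 shows that no sufficiently large $\lambda$ is tie-free.

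In dimension one, monotone rearrangement gives convergent minimizers for all data. So the assumption $d\ge2$ is also needed.

### 3.4 Large tolerances

Suppose $\varepsilon_n\ge W_1(\mu,\nu)-M^*_{\lambda_n}$. Then every optimal map is an $\varepsilon_n$-minimizer of $M_{\lambda_n}$ for all $n$. Some smallness condition on the tolerances in Theorem 2.6 is therefore necessary.

## 4 CONCLUSION

For Monge's distance cost in dimension at least two, the Gaussian MMD penalty generically produces a unique map for each weight in a prescribed sequence. These maps recover the target law and the optimal cost, but they approach no transport map. Convergence of the loss and of the generated distribution thus does not show that a Monge map has been computed.

Our genericity is in the sense of Baire category, and the marginal that varies has unbounded support. We have not treated Matérn kernels, for which the superexponential estimate (1) is unavailable. It also remains open whether the diffuse plans in Theorem 2.6 have a single limit.
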